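# Local Minima and Transition Points: Realizing Graphs by Polynomials of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minima and the saddle points of index 1 of a coercive Morse function on $\mathbb R^n$ with finitely many critical points form, generically, a connected graph. Floudas and Jongen showed that for $n\ge3$ every finite connected graph arises from a smooth function. We prove that, for $n\ge 3$ and the Euclidean metric, every connected graph with $m\ge1$ edges arises from a polynomial of degree at most $Cn\,m^{1/n}$ with exactly $2m+1$ critical points, where $C$ is an absolute constant (Theorem A). For $n=2$ the same holds precisely for the planar graphs (Theorem B). The number of critical points is the least possible. For fixed $n$ the degree is optimal up to a constant factor, for every such graph.

**Key words:** Global optimization, Local minima, Transition points, Polynomial gradient flows, Degree bounds

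## 1. Introduction and main results

We ask how complicated a smooth function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, must be if its local minima and transition points are to be linked in a prescribed pattern. For background we refer to [9, 13]. Our setting is that of Floudas and Jongen [6].

ASSUMPTION A1: The function $f$ is coercive, that is, its lower level sets are compact.

ASSUMPTION A2: Only finitely many points are critical for $f$.

ASSUMPTION A3: The Hessian of $f$ is invertible at each critical point.

Fix a Riemannian metric $\mathcal R$; the Euclidean metric is written $I$. By a trajectory we mean a solution of $\dot x=-\operatorname{grad}_{\mathcal R}f(x)$. A *transition point* is a critical point of index 1, the index being the number of negative eigenvalues of the Hessian. Exactly two nonconstant trajectories emanate from a transition point. We call them its *branches*.

ASSUMPTION A4: Every branch converges to a local minimum.

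Under A1–A4, the graph $\Gamma(f,\mathcal R)$ has one node for each local minimum and one edge for each transition point, joining the limits of its branches. Loops and multiple edges are allowed. This graph is always connected [6, Theorem A]; see [8] for closed manifolds. Conversely, if $n\ge3$, every finite connected graph comes from a smooth function [6, Theorem B].

For a polynomial $f$, two classical facts restrict the graph further. Let $\Gamma(f,\mathcal R)$ have $m$ edges. By Morse theory, the critical points of even index outnumber those of odd index by $\chi(\mathbb R^n)=1$. By Bézout's theorem, there are at most $(\deg f-1)^n$ nondegenerate critical points. Hence, for every metric,

$$\#\{\text{critical points}\}\ge 2m+1,\qquad \deg f\ge 1+(2m+1)^{1/n}. \tag{1}$$

Our main result is that in each dimension $n\geq 3$, up to a constant factor in the degree, this count is the only obstruction.

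**THEOREM A.** *There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $\Gamma$ be a connected graph with $p$ nodes and $m\ge1$ edges. Then there is a polynomial $f$ in $n$ variables with integer coefficients such that*

1. *$(f,I)$ satisfies A1–A4, and $\Gamma(f,I)$ is isomorphic to $\Gamma$;*
2. *$f$ has $p$, $m$ and $m-p+1$ critical points of index $0$, $1$ and $2$, respectively, and no others;*
3. *$\deg f\le Cn\,m^{1/n}$.*

REMARK. The construction in [6] gives the same numbers of critical points, but it is smooth and carries no quantitative estimate. We know of no earlier degree bound for this realization problem. Lerario and Stecconi [12] bound the degree needed to reproduce the singular loci of a given smooth function on a disk, in terms of analytic data of that function. Algebraic realizations of Poincaré–Reeb graphs, which record level sets rather than trajectories, are given in [3, 16]. Ashwin and Postlethwaite [1] realize directed graphs as heteroclinic networks in a dimension that grows with the graph, and Rachinskii [15] realizes hysteresis graphs by gradient systems with a parameter.

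One dimension is left open by Theorem A. It is settled by the next result.

**THEOREM B.** *For $n=2$, every graph $\Gamma(f,\mathcal R)$ is planar. Conversely, all conclusions of Theorem A hold with $n=2$ for every connected planar graph with $m\geq1$ edges.*

For smooth functions on the sphere, realization results of this kind are known; see [5]. What is new in Theorem B is the realization by the Euclidean gradient of a polynomial of degree $O(\sqrt m)$. We do not determine the best dependence on $n$ in Theorem A.

The obvious approach is to embed $\Gamma$ with well separated edges and then approximate. It meets the obstruction of Kolmogorov and Barzdin [10]: in $\mathbb R^3$, embeddings of unit thickness may require a ball of radius of order $m^{1/2}$, rather than $m^{1/3}$. We therefore do not keep the edges apart. In Section 2 all branches share one tube of length $O(m)$, and a fixed point argument sends each to its destination. This argument is applied only after the approximation has been made. In Section 3 the tube is placed along a monomial curve, which lowers the degree from $O(m)$ to $O(nm^{1/n})$. Section 4 treats the plane.

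## 2. On steering the branches in a tube

In this section $n\ge3$. We use coordinates $(z,w)$ with $w=(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-3}$, and put $r=(u^2+v^2)^{1/2}$. A constant is *absolute* if it is independent of $n$, of the graph and of the parameter $t$ below.

Put $N=18m$. For $1\le k\le m$, *block $k$* is the slab $18(k-1)\le z\le18k$, with local coordinate $\zeta=z-18(k-1)$. It is a *node block* if $k<p$, and a *cycle block* otherwise. The upper halves of the blocks will be needed only in Section 4. Let

$$J=\{(k,0):1\le k\le m\}\cup\{(k,1):p\le k\le m\},\qquad T=[-1,1]^J .$$

For node blocks put $t_{k,1}=0$ and $c_k=0$. For cycle blocks put $c_k=2$.

Define polynomials $\varphi$, $\sigma$, $h$ by $\varphi(0)=0$ and

$$\varphi'(u)=u(u^2-4)(u^2-16),\qquad \sigma(u)=9u-\tfrac13u^3,\qquad h(w)=\varphi(u)+4\varphi(v)+|y|^2 .$$

Fix smooth functions $\beta,\theta:\mathbb R\to[0,1]$ such that $\beta=0$ outside $(0,3)$, $\beta=1$ on $[1,2]$, $\theta=0$ on $[0,\infty)$ and $\theta=1$ on $(-\infty,-1]$. Let $\kappa(\zeta)=(\zeta-7)\beta(\zeta-6)$. Then $|\kappa|\le2$, and $\kappa=\zeta-7$ on $[7,8]$.

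For $t\in T$, define the *model* $F_t$ in block $k$ by

$$\begin{aligned}F_t={}&a(z)+h(w)+\kappa(\zeta)\big(u^2+(v-c_k)^2\big)\\&-4\beta(\zeta-3)\,\sigma(u)\big(t_{k,0}(4-v)+t_{k,1}v\big)+100\,\beta(\zeta)(v+1)^2 ,\end{aligned}\tag{2}$$

and outside the blocks by $F_t=a(z)+h(w)+500\,\theta(z)r^2$. The last three terms of (2) create a pair of critical points, steer the branches, and return them to the channel $|v|\le1$, respectively.

It remains to choose $a$. There is an absolute $R\ge8$ such that $u\,\partial_uF_t+v\,\partial_vF_t\ge r$ for $r\ge R$. Take an absolute $A>0$ so large that $a'(z)=A$ implies $\partial_zF_t\ge1$ for $r\le R$. Let $a$ be smooth, with $a(0)=0$, and as follows.

- For $z\ge-1$ we have $a'=A$, except in the zones $7<\zeta<8$.
- In these zones $a'=\alpha(\zeta)$, where $\alpha$ is a fixed function with minimum $\alpha(7.5)=-3$ and exactly two zeros, both simple.
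- For $z\le-1$, $a'$ is a fixed function whose only zero is a simple one at $-2$, and $a'=-A$ for $z\le-3$.

Let
$$K=\{-3\le z\le N,\ |u|\le5,\ -1\le v\le5,\ |y|\le1\}.$$
A *$\delta$-system* consists of smooth functions $G_t$ on $K$, depending continuously on $t\in T$ in the $C^2$ norm, and a smooth function $\rho>0$ on $K$, such that
$$\|G_t-F_t\|_{C^2(K)}\le\delta,\qquad\|\rho\|_{C^1(K)}\le\delta .$$
Gradients are measured in the Euclidean norm and Hessians in the operator norm. Writing $G=G_t$, we consider the flow

$$\dot z=-\rho\,G_z,\qquad \dot w=-G_w, \tag{3}$$

which is the descent flow for the metric $\rho^{-1}dz^2+|dw|^2$.

**LEMMA 2.1.** *There is an absolute $\delta>0$ such that every $\delta$-system has the following properties on $K$, for all $t\in T$.*

(S1) *The flow points strictly inward along $\partial K$. We have $G_z>0$ for $z\ge-1$ outside the zones $7<\zeta<8$, and $G_z<0$ where $\zeta=7.5$, $|u|\le1$, $|v-c_k|\le1$.*

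(S2) *In every block the flow crosses the walls $|u|=1$, $|u|=3$, $v=1$, $v=3$ transversally into $|u|<1$, $|u|>3$, $v<1$, $v>3$, respectively. The only possible exceptions are $|u|=1$ for $3<\zeta<6$, and $v=3$ for $0<\zeta<3$.*

(S3) *If $t_{k,i}=1$, then in the part $|v-4i|\le1$ of block $k$ we have $G_u<0$ on $\{3\le\zeta\le6,\ u=-1\}$, and $G_u<-4\rho G_z$ on $\{4\le\zeta\le5,\ -1\le u\le3\}$. If $t_{k,i}=-1$, the mirror statement under $u\mapsto-u$ holds.*

(S4) *We have $G_v>4\rho G_z$ on $\{1\le\zeta\le2,\ 1\le v\le5\}$.*

(S5) *All critical points are nondegenerate. There is a minimum $\bar x_0$ with $z<-1$, there are two critical points in each block, and there are no others. Those in block $k$ satisfy $|u|<1$ and $|v-c_k|<1$. One has $7.5<\zeta<8$ and the other has $7<\zeta<7.5$. In this order, their indices are $0,1$ in a node block and $1,2$ in a cycle block.*

*Proof.* We first take $G=F_t$ and replace $4\rho G_z$ by $0$.

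Note that $\varphi'(1)=45$, $\varphi'(3)=-105$ and $\varphi'(5)=945$. The term with $\kappa$ changes $G_u$ and $G_v$ by at most $20$. The steering term changes $G_u$ by $0$ at $|u|=3$ and by at most $4\cdot16\cdot6=384$ at $|u|=5$. Since $|\sigma|\le18$ on $[-5,5]$, it changes $G_v$ by at most $144<4\cdot45$. The last term of (2) has nonnegative $v$-derivative, which vanishes at $v=-1$. These three terms act on disjoint intervals of $\zeta$. The term with $\theta$ only strengthens the inward direction on the $u$- and $v$-faces of $K$. For $7\le\zeta\le8$ we have
$$G_z=\alpha(\zeta)+u^2+(v-c_k)^2. \tag{4}$$
With the choice of $A$, this gives (S1) and (S2).

On $[0,2]$ we have $u(4-u^2)<\frac{10}3$ and $16-u^2\le\frac{12}5(9-u^2)$. On $[-1,0]\cup[2,3]$ we have $\varphi'\le0$, and $\varphi'(3)<0$. Hence
$$\varphi'(u)<8(9-u^2)\qquad(-1\le u\le3). \tag{5}$$
If $t_{k,i}=1$ and $|v-4i|\le1$, then $t_{k,0}(4-v)+t_{k,1}v\ge2$, and (S3) follows. Property (S4) follows from $(v^2-4)(v^2-16)\ge-36$.

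The same inequality shows that $(-2,0)$ is the only critical point with $z\le-1$, and that it is a nondegenerate minimum. Any other critical point of $F_t$ in $\mathbb R^n$ has $y=0$, $r<R$ and $7<\zeta<8$. By (4), it satisfies $u^2+(v-c_k)^2\le3$. In this disk $G_u=0$ forces $u=0$, and for $c_k=0$ the equation $G_v=0$ forces $v=0$. For $c_k=2$,
$$G_v=(v-2)\big(2\kappa-4v(4-v)(v+2)(v+4)\big),$$
and the second factor is negative because $v(4-v)\ge1$. So the critical points are given by $w=(0,c_k,0)$ and $\alpha(\zeta)=0$. Their Hessians are diagonal and have the stated indices.

All blocks are translates of two compact families, and $y$ enters only through $|y|^2$. The strict inequalities above therefore hold with absolute margins. Likewise, the inverse Hessians at the critical points have an absolute bound, and $|\nabla F_t|$ has an absolute positive lower bound outside balls of any fixed radius about these points. By the inverse function theorem, everything persists for a sufficiently small absolute $\delta$. $\square$

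The next lemma is a standard argument of Ważewski type.

**LEMMA 2.2.** *Let $q$ be a nondegenerate critical point of index 1 of $G_t$.*

(a) *Let $B$ be a closed ball about $q$ containing no other critical point. Suppose that $(x_l,t_l)\to(x,t)$, that the trajectory of $x$ stays in the interior of $B$, and that the trajectory of $x_l$ for $G_{t_l}$ first reaches $\partial B$ at $x_l'$. Then every accumulation point of $(x_l')$ lies on a branch of $q$, and its backward trajectory stays in $B$.*

(b) *Let $q$ be the only critical point in a box. Suppose that the flow points strictly outward on two opposite faces and strictly inward on all other faces. Then the branches of $q$ leave the box through different faces.*

*Proof.* (a) The times needed to reach $x_l'$ tend to infinity. So the backward trajectory of an accumulation point stays in $B$, and hence converges to $q$.

(b) The sets $O_+$ and $O_-$ of points leaving through the two faces are disjoint, nonempty and relatively open. The box is connected, so $O_+$ has a boundary point that lies in neither set. The trajectory of this point converges to $q$. By (a), the closure of $O_+$ contains a point of a branch close to $q$. This point must leave the box and is not in $O_-$, so it is in $O_+$. The same argument applies to $O_-$. $\square$

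Let $\bar x_k$ be the minimum in node block $k$. Put $D_0=K\cap\{z\le0\}$, and in node block $k$ put
$$D_k=K\cap\{7.5\le\zeta\le18,\ |u|\le1,\ |v|\le1\}.$$
These sets are forward invariant, and every trajectory in $D_k$ converges to $\bar x_k$.

We now attach the labels in $J$ to branches. In a node block, apply Lemma 2.2(b) to $K\cap\{7\le\zeta\le7.5,\ |u|\le1,\ |v|\le1\}$. One branch enters $D_k$ and converges to $\bar x_k$. The other leaves through $\zeta=7$ and receives the label $(k,0)$. In a cycle block, use $K\cap\{7.5\le\zeta\le8,\ |u|\le1,\ 1\le v\le3\}$. The branches leaving through $v=1$ and $v=3$ receive the labels $(k,0)$ and $(k,1)$, respectively.

Let $\Sigma_k=K\cap\{z=18k,\ |v|\le1\}$. By (S1), a trajectory meets $\Sigma_k$ at most once.

**LEMMA 2.3.** *The branch $j=(k,i)$ meets $\Sigma_{k-1}$ at a point $\pi_j(t)$ that depends continuously on $t$. If $t_j=\pm1$, then $\pm u>3$ at $\pi_j(t)$.*

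*Proof.* By (S1), (S2) and (S5), the branch reaches $\zeta=6$ with $|u|<1$ and $|v-4i|<1$. It then descends to $\zeta=0$, and it keeps $|v-4i|<1$ as long as $\zeta\ge3$.

If $v\ge1$ held throughout $1\le\zeta\le2$, then (S4) would give $dv/dz>4$ there. This is impossible within $1\le v\le5$. So the branch enters $v<1$, stays there, and meets $\Sigma_{k-1}$.

If $t_j=1$, then (S3) keeps $u>-1$ for $3\le\zeta\le6$. The same slope argument shows that the branch enters $u>3$ by $\zeta=4$, and it stays there by (S2). The case $t_j=-1$ is symmetric.

Continuity follows from transversality, since local unstable manifolds of hyperbolic equilibria depend continuously on the vector field in the $C^1$ topology [14, Chapter 2]. $\square$

Define $\Pi_{k,t}:\Sigma_k\to\Sigma_{k-1}$ as follows. If the trajectory of $x$ reaches $\Sigma_{k-1}$, let $\Pi_{k,t}(x)$ be its point of arrival. Otherwise it converges to a critical point of block $k$ with $|v|\le1$, so the block is a node block. In this case we call $x$ *captured* and put $\Pi_{k,t}(x)=\pi_{k,0}(t)$.

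**LEMMA 2.4.** *The point $\Pi_{k,t}(x)$ depends continuously on $(x,t)$.*

*Proof.* Reaching $\Sigma_{k-1}$ and converging to the minimum are open conditions, and continuity is clear under either of them. Suppose that $x$ converges to the transition point, and let $(x_l,t_l)\to(x,t)$. Along the captured $x_l$, the images tend to $\pi_{k,0}(t)$ by Lemma 2.3.

Along the others, by Lemma 2.2(a), every subsequence has a further subsequence whose trajectories contain points converging to a point of a branch. This cannot be the branch entering $D_k$, because those trajectories would then be captured. So it is the branch $(k,0)$, and the images again tend to $\pi_{k,0}(t)$. $\square$

**PROPOSITION 2.5.** *Let $\delta$ be as in Lemma 2.1, and let $\Gamma$ be connected, with $p$ nodes and $m$ edges. For every $\delta$-system there is $t\in T$ such that all branches of (3) converge to minima and the resulting graph is isomorphic to $\Gamma$.*

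*Proof.* Using a spanning tree, number the nodes $0,\dots,p-1$ and the edges $1,\dots,m$ so that, for $1\le k<p$, edge $k$ joins node $k$ to a node $\tau(k,0)<k$. For $k\ge p$, let $\tau(k,0)$ and $\tau(k,1)$ be the ends of edge $k$. Thus $\tau(k,i)<k$ in all cases. We must make each branch $j$ converge to $\bar x_{\tau(j)}$.

Choose pairwise distinct numbers $\lambda_j\in(-1,1)$. For $j=(k,i)$, let $U_j(t)$ be the $u$-coordinate of
$$\Pi_{\tau(j)+1,t}\circ\dots\circ\Pi_{k-1,t}\big(\pi_j(t)\big)\in\Sigma_{\tau(j)} ,$$
where an empty composition is the identity. This function is continuous. If $t_j=\pm1$, the branch stays in $\pm u>3$ down to $z=0$ and is never captured, so $\pm U_j(t)>3$.

The Poincaré–Miranda theorem [11] says that a continuous map $T\to\mathbb R^J$ has a zero if, for each $j$, its $j$th component has the sign of $t_j$ on the faces $t_j=\pm1$. Hence there is $t$ with $U_j(t)=\lambda_j$ for all $j$.

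We show by induction on $k$ that the branch $j=(k,i)$ itself meets $\Sigma_{\tau(j)}$ with $u=\lambda_j$. It is then in $D_{\tau(j)}$ and converges to $\bar x_{\tau(j)}$, as required.

If the claim fails for $j$, a capture occurs in the composition defining $U_j(t)$. Let $k'<k$ be the lowest block in which one occurs, and put $j'=(k',0)$. Then the branch $j'$ meets $\Sigma_{\tau(j)}$ with $u=\lambda_j$, and so it converges to $\bar x_{\tau(j)}$. By induction it meets $\Sigma_{\tau(j')}$ with $u=\lambda_{j'}$ and converges to $\bar x_{\tau(j')}$. Therefore $\tau(j')=\tau(j)$ and $\lambda_{j'}=\lambda_j$, a contradiction. $\square$

## 3. On lowering the degree; proof of Theorem A

We list the properties of the model that will be used, in a form that also covers Section 4. There $n=2$, $w=u$ and $r=|u|$.

(M1) $F_t=h(w)+\sum_g b_g(z,t)\,g$. Here $h-|y|^2$ is a fixed sum of polynomials of degree $e\in\{6,8\}$ with positive leading coefficients, one in $u$ and, if $n\ge3$, one in $v$. The sum runs over the monomials $g$ in these variables of degree at most $e-2$.

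(M2) The $b_g$ and their $z$-derivatives are continuous in $(z,t)$. Their derivatives of orders $1,2,3$ have an absolute bound, and so do the $b_g$ themselves for $g\ne1$.

(M3) $\partial_zF_t=A$ for $z\ge N$, and $\partial_zF_t=-A$ for $z\le-3$. Outside the interior of $K$, $|\nabla F_t|$ has an absolute positive lower bound.

The model of Section 2 has these properties with $e=6$.

**PROPOSITION 3.1.** *For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, with the following property. There are polynomials $f_t$, $t\in T$, of degree at most $C_\delta\,n\,m^{1/n}$ with positive definite leading forms, and an embedding $\Psi:K\to\mathbb R^n$, such that*

(a) *all critical points of $f_t$ lie in the interior of $\Psi(K)$;*

(b) *the functions $G_t=f_t\circ\Psi$ and a suitable $\rho$ form a $\delta$-system;*

(c) *$\Psi$ maps the flow (3) to the Euclidean descent flow of $f_t$, up to a constant rescaling of time.*

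The idea behind Step 2 below is Kronecker's substitution. Chains of polynomial equations also create the long valleys of Nesterov's Chebyshev–Rosenbrock functions [7]. Here we need, in addition, control of the metric and of all critical points.

*Proof. Step 1: degree $O(m)$ in $z$.* In this step $C$ denotes absolute constants. We use two classical facts [4].

First, let $\psi$ be an even $2\pi$-periodic $C^3$ function. Its de la Vallée Poussin mean $V_M\psi$ is an even trigonometric polynomial of degree less than $2M$, which depends linearly and continuously on $\psi$. Since $V_M$ commutes with differentiation, Jackson's theorem gives
$$\|(\psi-V_M\psi)^{(i)}\|_\infty\le CM^{i-3}\|\psi'''\|_\infty\qquad(i=0,1,2).$$
Second, by Chebyshev's inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $|2x|^k$ for $|x|\ge1$.

Apply the first fact to $\psi(\vartheta)=b_g(4N\cos\vartheta,t)$, for which $\|\psi'''\|_\infty\le CN^3$. For $|z|\le3N$, the first two derivatives of $\vartheta=\arccos(z/4N)$ are $O(N^{-1})$ and $O(N^{-2})$. So for $M\ge N$ we obtain polynomials $\tilde b_g(\cdot,t)$ of degree less than $2M$, continuous in $t$, with
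$$\|\tilde b_g-b_g\|_{C^2[-3N,3N]}\le CN/M .$$
Let $M/N$ be a large integer, depending only on $\delta$, and put
$$P_t=h+\sum_g\tilde b_g\,g+(z/2N)^{20M}.$$
Comparing degrees in $u\,\partial_uP_t+v\,\partial_vP_t$ shows that
$$\partial_wP_t=0\quad\Longrightarrow\quad y=0,\quad r^2\le C\big(1+\max_{g\ne1}|\tilde b_g|\big). \tag{6}$$
For $|z|\le3N$ this is an absolute bound on $r$.

On $|z|\le N$, the last term of $P_t$ has $C^2$ norm at most $(20M)^22^{2-20M}$. Hence, if $M/N$ is large, $\|P_t-F_t\|_{C^2(K)}\le\delta/3$. By (M3) and (6), all critical points of $P_t$ with $|z|\le N$ then lie in the interior of $K$.

We claim also that
$$|z|\ge N,\quad \partial_wP_t=0\quad\Longrightarrow\quad z\,\partial_zP_t>0. \tag{7}$$
For $N\le|z|\le3N$ this follows from (M3) and (6). For $|z|\ge3N$ put $\xi=|z|/2N\ge\frac32$. Since $2|z|/3N\le\xi^2$, Chebyshev's inequality bounds all $\partial_z\tilde b_g$, and all $\tilde b_g$ with $g\ne1$, by $C\xi^{4M}$. By (6) and $\deg g\le6$,
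$$\Big|\sum_g g\,\partial_z\tilde b_g\Big|\le C\xi^{16M}.$$
The derivative of the last term of $P_t$ has the sign of $z$ and modulus at least $\xi^{20M-1}$. This proves (7) when $M/N$ is large.

*Step 2: substitution.* Let $L\ge2$ be the least integer with $L^n>20M$, and put $d=6nL$. Then $d\le C_\delta\,n\,m^{1/n}$. From now on, constants may depend on $m$, $n$ and $\delta$. Fix $\mu>0$ so small that
$$Q_t=P_t+\mu\sum_{i=1}^nz^{dL^{i-1}}$$
is within $2\delta/3$ of $F_t$ in $C^2(K)$ and has all its critical points in the interior of $K$, for every $t$. This is possible by (6) and compactness for $|z|\le N$, and by (7) for $|z|\ge N$.

Write each exponent $k<L^n$ in base $L$ as $k=\sum_ik_iL^{i-1}$, and replace $z^k$ by $x_1^{k_1}\cdots x_n^{k_n}$. This turns $\tilde b_g$ into a polynomial $\hat b_g(x,t)$ of degree less than $nL$ in $x$, with
$$\hat b_g(z,z^L,\dots,z^{L^{n-1}},t)=\tilde b_g(z,t).$$

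Let $X_1,\dots,X_n$ be the Euclidean coordinates. For $0<\varepsilon\le1$ define
$$x_i=\varepsilon^{1-i}X_i\quad(1\le i\le n),\qquad W_i=\varepsilon^{i-n}(x_{i+1}-x_i^L)\quad(1\le i<n),$$
$$f_t(X)=h(W)+\sum_g\hat b_g(x,t)\,g(W)+\mu\sum_{i=1}^nx_i^d .$$
The first two terms have degree at most $\max(8L,\,nL+6L)<d$. So $f_t$ has degree $d$ and a positive definite leading form. The map $\Theta_\varepsilon:X\mapsto(x_1,W)$ is a diffeomorphism of $\mathbb R^n$, since it is triangular.

The vector field $E=\sum_iL^{i-1}x_i\,\partial/\partial x_i$ satisfies $EW_i=L^iW_i$. With $r$ and $y$ evaluated at $w=W$, it follows that
$$Ef_t\ge c\big(r^e+|y|^2+|x|^d\big)-C(1+|x|)^{nL}(1+r)^{e-2},$$
where $c,C>0$ are independent of $\varepsilon$ and $t$. By Young's inequality, the subtracted term is at most $\frac c2r^e+C'(1+|x|)^{enL/2}$. Moreover $enL/2<d$. Hence $\Theta_\varepsilon$ maps all critical points of $f_t$ into a closed ball $B_1\supset K$ that is independent of $\varepsilon$ and $t$.

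*Step 3: the metric.* Consider the curve
$$\gamma_\varepsilon(z)=\big(z,\varepsilon z^L,\dots,\varepsilon^{n-1}z^{L^{n-1}}\big),$$
with unit tangent $\nu_0$. We use its parallel normal frame [2]. Thus, for $1\le i<n$, let $\nu_i$ solve $\nu_i'=-\langle\nu_i,\nu_0'\rangle\nu_0$, where $\nu_i(0)$ is the $(i+1)$st standard basis vector. The frame $\nu_0,\dots,\nu_{n-1}$ is orthonormal and smooth in $(z,\varepsilon)$. At $\varepsilon=0$ it is the standard basis. Put
$$\eta=\sum_{i=1}^{n-1}w_i\nu_i,\qquad\Psi_\varepsilon(z,w)=\gamma_\varepsilon(z)+\varepsilon^n\eta .$$
Then $\eta=(0,w)$ at $\varepsilon=0$, and
$$x_i\circ\Psi_\varepsilon=z^{L^{i-1}}+\varepsilon^{n-i+1}\eta_i,\qquad W_i\circ\Psi_\varepsilon=\eta_{i+1}+\varepsilon\cdot(\text{a polynomial in }z,\eta_i,\varepsilon).$$
As $\varepsilon\to0$, we therefore have $\Theta_\varepsilon\circ\Psi_\varepsilon\to\mathrm{id}$ and $f_t\circ\Psi_\varepsilon\to Q_t$, in $C^2$ on compact sets and uniformly in $t$.

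Let $B_2$ be a closed ball containing $B_1$ in its interior. For small $\varepsilon$, the map $\Theta_\varepsilon\circ\Psi_\varepsilon$ embeds $B_2$ and its image covers $B_1$. So $\Psi_\varepsilon$ embeds $B_2$, and $\Psi_\varepsilon(B_2)$ contains all critical points of $f_t$. Also, for small $\varepsilon$, the function $f_t\circ\Psi_\varepsilon$ has no critical point in $B_2$ outside the interior of $K$, and it is within $\delta$ of $F_t$ in $C^2(K)$.

Finally, $\partial_{w_i}\Psi_\varepsilon=\varepsilon^n\nu_i$, while $\partial_z\Psi_\varepsilon$ is a multiple of $\nu_0$. The Euclidean metric thus pulls back to
$$|\partial_z\Psi_\varepsilon|^2dz^2+\varepsilon^{2n}|dw|^2 .$$
After multiplication by $\varepsilon^{2n}$, the descent field is (3) with $\rho=\varepsilon^{2n}|\partial_z\Psi_\varepsilon|^{-2}$. This function tends to $0$ in $C^1(K)$. So $\Psi=\Psi_\varepsilon$ satisfies (a)–(c) for small $\varepsilon$. $\square$

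*Proof of Theorem A.* Apply Proposition 3.1 with the absolute $\delta$ of Lemma 2.1, and then choose $t$ by Proposition 2.5. The polynomial $f_t$ is coercive, since its leading form is positive definite. By (S5), it has properties 1–3.

These properties survive small changes of the coefficients that do not raise the degree. Indeed, the leading form stays positive definite, so the critical points stay in a fixed ball. In that ball the nondegenerate critical points persist and no new ones appear. Convergence of a branch to a nondegenerate minimum is an open condition. We may therefore take rational coefficients, and then clear denominators by a positive factor. $\square$

Note that the family $(f_t)$ depends only on $n$, $p$ and $m$. The graph enters only through the choice of $t$.

## 4. Proof of Theorem B

Distinct trajectories are disjoint. So for $n=2$ the minima, the transition points and the branches form a plane drawing of $\Gamma(f,\mathcal R)$.

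For the converse, we give a planar model satisfying (M1)–(M3) and prove the analogue of Proposition 2.5, with the right numbers of critical points. The proof of Theorem A then applies unchanged. In the plane, the two branches of a cycle block cannot pass each other. We let one parameter steer them jointly and the other control their separation.

Let $K=[-3,N]\times[-5,5]$, and let $h$ be the polynomial with $h(0)=0$ and $h'(u)=(1+u^2)\varphi'(u)$. We keep the other notation of Section 2, omitting $v$ and $y$. "Left" and "right" refer to $u$. Outside the blocks, $F_t$ is defined as before. In a node block put
$$F_t=a+h(u)+\kappa(\zeta)u^2-40\,t_{k,0}\,\beta(\zeta-3)\sigma(u).$$
In a cycle block write $s=t_{k,1}$ and $s^\pm=\max(\pm s,0)$, and add to this expression
$$-\tfrac54\chi(\zeta)\varphi(u)+\kappa(\zeta-7)u^2-4s^+\beta(\zeta-10)(18u^2-u^4).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, vanishes outside $(9,18)$, and equals $1$ on $[10,17]$.

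Choose $R$, $A$ and $a$ as before, with two changes in the cycle blocks. On $7\le\zeta\le8$ take $a'=A+s^-(\alpha-A)$. On $14\le\zeta\le15$ let $a'$ be a fixed function with minimum $-\frac1{16}$ at $14.5$ and exactly two zeros, both simple.

**LEMMA 4.1.** *This model satisfies (M1)–(M3) with $e=8$. For a sufficiently small absolute $\delta$, every $\delta$-system has the following properties.*

(P1) *The flow points strictly inward along $\partial K$. Outside the cycle blocks, (S1), (S2) and (S5) hold with $v$ omitted. Property (S3) holds for $t_{k,0}$ in all blocks.*

*In a cycle block, moreover:*

(P2) *$G_z>0$ outside the zones $7<\zeta<8$ and $14<\zeta<15$, and $G_z<0$ on $\{\zeta=14.5,\ |u|\le\frac15\}$.*

(P3) *The walls $|u|=1$ and $|u|=3$ behave as in (S2), with the further possible exception of $|u|=1$ for $10<\zeta<13$ when $s>0$. For $10\le\zeta\le15$ the flow crosses $|u|=\frac15$ transversally into $|u|>\frac15$. If $s=1$, then $\operatorname{sign}(u)\,G_u<-4\rho G_z$ on $\{11\le\zeta\le12,\ \frac15\le|u|\le3\}$.*

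(P4) *In $|u|<\frac15$ there are a nondegenerate transition point with $14.5<\zeta<15$ and a nondegenerate maximum with $14<\zeta<14.5$. Any further critical point, called* extra, *lies in $\{7<\zeta<8,\ |u|<1\}$. Extra points exist if $s=-1$, and do not exist if $s\ge0$.*

(P5) *On $Z=\{6\le\zeta\le9,\ |u|\le1\}$ we have $G_{uu}\ge50$, and the field (3) has divergence at most $-1$.*

*Proof.* As in Lemma 2.1, it suffices to check the model, since the sign conditions hold with absolute margins. For (P1), repeat the earlier computations. Use (5) together with $1+u^2\le5$ on $[0,2]$, and for $z\le-1$ use $(1+u^2)(u^2-4)(u^2-16)\ge-612$.

For $9\le\zeta\le18$ in a cycle block,
$$\partial_uF_t=\big(1+u^2-\tfrac54\chi\big)\varphi'(u)+2\kappa(\zeta-7)u-16s^+\beta(\zeta-10)\,u(9-u^2).$$
This gives the signs on $|u|=1,3,5$. For $|u|\le\frac14$ we have $(u^2-\frac14)(u^2-4)(u^2-16)<-11$. Hence $\partial_uF_t/u<-7$ there when $10\le\zeta\le17$. The last assertion of (P3) follows from (5), since $u^2-\frac14\le2u$ on $[\frac12,2]$, while $(u^2-\frac14)\varphi'(u)\le0$ on $[\frac15,\frac12]\cup[2,3]$, strictly at $u=3$.

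In the two zones of (P2) we have $\partial_zF_t=a'+u^2$. So a critical point has $|u|\le\frac14$ in the upper zone and $u^2\le3$ in the lower one. In both cases $\partial_uF_t=0$ forces $u=0$. The lower zone has $\partial_zF_t\ge1$ if $s\ge0$, and it agrees with that of a node block if $s=-1$. This proves (P2) and (P4).

On $[-1,1]$ we have $h''=7u^6-95u^4+132u^2+64\ge64$. Together with $\|\rho\|_{C^1}\le\delta$, this gives (P5). Properties (M1) and (M2) are clear from the formulas. All critical points of the model lie in the interior of $K$, and (M3) follows by compactness as before. $\square$

Let $S_k$ be the segment $\zeta=7$ in a node block and the segment $\zeta=14$ in a cycle block. In a node block, as before, one branch converges to $\bar x_k$, and the branch $(k,0)$ meets $S_k$ with $|u|<1$.

In a cycle block, apply Lemma 2.2(b) to $\{14.5\le\zeta\le15,\ |u|\le\frac15\}$. One branch, labelled $(k,0)$, meets $S_k$ with $-1<u<-\frac15$. The other, labelled $(k,1)$, meets it with $\frac15<u<1$.

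Within the blocks, a backward trajectory starting in $|u|<3$ stays in $|u|<3$.

**LEMMA 4.2.** *Let $\delta$ be a sufficiently small absolute constant, and suppose that cycle block $k$ has an extra critical point. Let $\xi_0<\xi_1$ be points of $\Sigma_{k-1}$ with $|u|<3$. Then the backward trajectory of $\xi_0$ meets $S_k$ with $u<-1$, or that of $\xi_1$ meets $S_k$ with $u>1$.*

*Proof.* By (P4) we have $s<0$, so the flow crosses $|u|=1$ inward for $6\le\zeta\le14$. Let $B\ge4$ be an absolute bound for the Hessian of $G$, and let $(\zeta_*,u_*)$ be any extra critical point. On the curve $\zeta=\zeta_*+|u-u_*|/B$, $|u|\le1$, property (P5) gives
$$\operatorname{sign}(u-u_*)\,G_u\ge49|u-u_*|,\qquad|G_z|\le2B|u-u_*| .$$
If $\delta\le B^{-2}$, then $\zeta-|u-u_*|/B$ is strictly increasing along the flow at all points of this curve except the critical one. Hence the set
$$\{\zeta_*+|u-u_*|/B\le\zeta\le14,\ |u|\le1\}$$
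is forward invariant. It is connected, and it contains both the critical point and $S_k\cap\{|u|\le1\}$. A trajectory from $S_k$ to $\Sigma_{k-1}$ avoids all such sets. So it starts with $|u|>1$, and all extra points lie on the same side of it as $S_k\cap\{|u|\le1\}$.

Now consider a backward trajectory from the interval $(\xi_0,\xi_1)$ that does not reach $S_k$. It crosses $\zeta=6$, stays below $\zeta=8$, and accumulates at extra points. Because of the walls $|u|=1$, its part with $\zeta\ge6$ lies in $Z$. The set of points whose backward trajectories stay in $Z$ is compact and is contained in its own forward images. By (P5) it has area zero, so it contains no open set. Consequently some backward trajectory $\gamma$ from $(\xi_0,\xi_1)$ does reach $S_k$.

Suppose that $\gamma$ arrives with $u>1$. The backward trajectory of $\xi_1$ stays to the right of $\gamma$, where there is no critical point below $S_k$. So it also reaches $S_k$ with $u>1$. The other case is symmetric. $\square$

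**PROPOSITION 4.3.** *Let $\delta$ be as in Lemmas 4.1 and 4.2, and let $\Gamma$ be connected and planar, with $p$ nodes and $m$ edges. For every $\delta$-system there is $t\in T$ such that there are no extra critical points, all branches converge to minima, and the resulting graph is isomorphic to $\Gamma$.*

*Proof. Step 1: the targets.* Fix a plane drawing of $\Gamma$ and a spanning tree. Number the nodes and the tree edges as in Proposition 2.5. For $1\le k<p$, give the label $(k,0)$ to the end of edge $k$ at the node $\tau(k,0)$.

Let $\omega_0$ list the edge ends at node $0$ in clockwise order. For $1\le k<p$, let $\omega_k$ list the ends at node $k$ in clockwise order, starting after edge $k$ and omitting it. Put $\Omega_0=\omega_0$. For $1\le k<p$, obtain $\Omega_k$ from $\Omega_{k-1}$ by replacing $(k,0)$ with $\omega_k$.

This replacement describes the contraction of edge $k$. After all tree edges are contracted, the other edges are noncrossing loops at one node, so their ends do not interlace in $\Omega_{p-1}$. We may therefore number these edges $k=p,\dots,m$ successively, and label their ends, so that $(k,0)$ immediately precedes $(k,1)$ in $\Omega_{k-1}$. Here $\Omega_k$ arises from $\Omega_{k-1}$ by deleting this pair.

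Let $\tau(j)$ be the node at the end $j$. Choose $\lambda_j\in(-1,1)$ strictly increasing along each $\omega_k$. The *target* of $j$ is the point of $\Sigma_{\tau(j)}$ with $u=\lambda_j$. Let $\gamma_j$ be its backward trajectory.

*Step 2: a fixed point.* For $j=(k,i)$, let $T_j^-$ be the set of $t$ for which some trajectory starts on $S_k$ strictly to the right of branch $j$ and meets $\Sigma_{\tau(j)}$ strictly to the left of the target. Define $T_j^+$ by interchanging left and right. These sets are open in $T$. They are disjoint, because trajectories do not cross. Choose a continuous $U_j:T\to\mathbb R$ that is negative exactly on $T_j^-$ and positive exactly on $T_j^+$.

By considering trajectories near $\gamma_j$, we see the following.

$(*)$ If $\gamma_j$ meets $S_k$ to the left of branch $j$, then $U_j>0$. If it meets $S_k$ to the right of branch $j$, then $U_j<0$.

The slope argument of Lemma 2.3 gives boundary conditions. For instance, let $t_{k,0}=1$ in a cycle block. A trajectory that starts on $S_k$ to the right of branch $(k,1)$ and reaches $\Sigma_{k-1}$ keeps $u>\frac15$ down to $\zeta=10$. It then keeps $u>-1$, and is pushed into $u>3$. Hence $t\notin T_{k,1}^-$. In this way (S3) and (P3) give $\pm U_{k,0}\ge0$ for $t_{k,0}=\pm1$ in a node block, and in a cycle block
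$$t_{k,0}=1\Rightarrow U_{k,1}\ge0,\qquad t_{k,0}=-1\Rightarrow U_{k,0}\le0,\qquad s=1\Rightarrow U_{k,0}\le0\le U_{k,1}. \tag{8}$$

Put $H_{k,0}=U_{k,0}$ for node blocks. For cycle blocks put $H_{k,0}=U_{k,0}+U_{k,1}$ and $H_{k,1}=U_{k,1}-U_{k,0}$. Compose $t\mapsto t-H(t)$ with the nearest point projection onto $T$. By Brouwer's theorem this map has a fixed point $t$, and there
$$H_j>0\Rightarrow t_j=-1,\qquad H_j<0\Rightarrow t_j=1. \tag{9}$$

*Step 3: induction over the blocks.* For this $t$ we prove the following statement for $k=0,\dots,m$: blocks $1,\dots,k$ have no extra critical points, their labelled branches pass through their targets, and the $\gamma_j$ with $j\in\Omega_k$ meet $\Sigma_k$ at distinct points, from left to right in the order $\Omega_k$. The case $k=0$ is clear. Assume the statement for $k-1$.

Let block $k$ be a node block. By (9) and the boundary condition, $U_{k,0}=0$. The curve $\gamma_{k,0}$ reaches $\Sigma_{k-1}$ and hence $S_k$, so by $(*)$ it lies on the branch $(k,0)$. The other $\gamma_j$ with $j\in\Omega_{k-1}$ cannot converge to the transition point or to the minimum, so they reach $\Sigma_k$. They avoid the connected set formed by $D_k$, the transition point and its branches. Thus those to the left of $\gamma_{k,0}$ arrive with $u<-1$, and those to the right arrive with $u>1$. The targets of $\omega_k$ lie in between, which gives the order $\Omega_k$.

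Let block $k$ be a cycle block, and write $U_i=U_{k,i}$. If there is an extra critical point, then Lemma 4.2, applied to $\gamma_{k,0}$ and $\gamma_{k,1}$, and $(*)$ give $U_0>0$ or $U_1<0$. So $U_0\le0\le U_1$ excludes extra points. By (P4) it then gives $s\ne-1$, and by (9) it gives $U_1-U_0\le0$. Thus
$$U_0\le0\le U_1\quad\Longrightarrow\quad U_0=U_1=0\text{ and there is no extra point.} \tag{10}$$

If $U_0+U_1<0$, then $t_{k,0}=1$ by (9), so $U_0<0\le U_1$ by (8). This contradicts (10). The case $U_0+U_1>0$ is symmetric, so $U_0=-U_1$. If $U_1<0$, then $s=1$ by (9), contradicting (8). Hence the hypothesis of (10) holds, and so does its conclusion.

As there is no extra point, $\gamma_{k,0}$ and $\gamma_{k,1}$ reach $S_k$. By $(*)$ they lie on the two branches. These branches, the transition point and a segment of $\Sigma_{k-1}$ bound a disk. The disk contains the maximum, because the region $\{14\le\zeta<14.5,\ |u|<\frac15\}$ avoids the branches and meets $S_k$ between them. Since $(k,0)$ and $(k,1)$ are adjacent in $\Omega_{k-1}$, the other $\gamma_j$ with $j\in\Omega_{k-1}$ enter the block outside this disk. They can converge to neither critical point, so they reach $\Sigma_k$, in the order $\Omega_k$.

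This completes the induction. For $k=m$ we find that every branch $j$ passes through its target, which lies in $D_{\tau(j)}$. It therefore converges to $\bar x_{\tau(j)}$. $\square$

For this $t$ there are exactly $p$ minima, $m$ transition points and $m-p+1$ maxima, all nondegenerate. Propositions 3.1 and 4.3, followed by the passage to integer coefficients in Section 3, prove Theorem B. $\square$

## References

1. Ashwin, P. and Postlethwaite, C. (2013), On designing heteroclinic networks from graphs. arXiv:1302.0984.
2. Bishop, R.L. (1975), There is more than one way to frame a curve. *Amer. Math. Monthly*, Vol. 82, pp. 246–251.
3. Bodin, A., Popescu-Pampu, P. and Sorea, M.-S. (2022), Poincaré–Reeb graphs of real algebraic domains. arXiv:2207.06871.
4. DeVore, R.A. and Lorentz, G.G. (1993), *Constructive Approximation*. Springer.
5. Domokos, G., Lángi, Z. and Szabó, T. (2012), A topological classification of convex bodies. arXiv:1204.5494.
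6. Floudas, C.A. and Jongen, H.Th. (2005), Global optimization: Local minima and transition points. *J. Global Optim.*, Vol. 32, pp. 409–415.
7. Gürbüzbalaban, M. and Overton, M.L. (2012), On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.*, Vol. 75, pp. 1282–1289.
8. Jongen, H.Th. (1977), Zur Geometrie endlichdimensionaler nichtkonvexer Optimierungsaufgaben. *Int. Series Num. Math.*, Vol. 36, pp. 111–136.
9. Jongen, H.Th., Jonker, P. and Twilt, F. (2000), *Nonlinear Optimization in Finite Dimensions*. Kluwer Academic Publishers.
10. Kolmogorov, A.N. and Barzdin, Ya.M. (1967), On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, Vol. 19, pp. 261–268.
11. Kulpa, W. (1997), The Poincaré–Miranda theorem. *Amer. Math. Monthly*, Vol. 104, pp. 545–550.
12. Lerario, A. and Stecconi, M. (2020), What is the degree of a smooth hypersurface? arXiv:2010.14553.
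13. Milnor, J. (1963), *Morse Theory*. Princeton University Press.
14. Palis, J. and de Melo, W. (1982), *Geometric Theory of Dynamical Systems*. Springer.
15. Rachinskii, D. (2015), Realization of arbitrary hysteresis by a low-dimensional gradient flow. arXiv:1506.03842.
16. Savi, E. (2026), Algebraic realization of stable Poincaré–Reeb graphs. arXiv:2602.18780.
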